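# The Price of Continuity in Sparse Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ routing makes a Sparse Mixture-of-Experts (SMoE) discontinuous. The jumps can be removed by activating extra experts near routing ties, and this is cheap on average. We determine what the best possible router can achieve when the extra experts are capped and the load is balanced. Consider $M$ experts, $k$ fully active experts per token, $r$ spare slots, and an $L$-Lipschitz selection rule. For Gaussian inputs, we prove that the smallest fraction of tokens on which these requirements fail is of order

$$\min\{1,\rho\}\,\min\{1,k\rho\}^{r},\qquad \rho=\frac{\sqrt{\log(M/L^r)}}{L},$$

whenever $M\ge Ck^2L^r$ and the input dimension is at least $M$. All constants depend only on $r$. The lower bound holds for arbitrary nonlinear routers in every dimension. It follows that load balancing forces near-ties of high order, and that local smoothing of Top-$k$ is optimal up to constants for fixed $k,r$ and large $M$. It also follows that continuity on all inputs under the cap $k+r$ requires $L$ of order $M^{1/r}$, whereas an average budget of $k+\frac12$ experts allows $L$ of order $\sqrt{\log M}$. The main tool is an isoperimetric inequality for Gaussian covers of bounded multiplicity.

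## 1 Introduction

Sparse Mixture-of-Experts layers let Transformers grow in size without a proportional growth in computation (Shazeer et al., 2017; Fedus et al., 2022). Their efficiency rests on two constraints: each token uses few experts, and each expert receives few tokens. Top-$k$ gating enforces the first. Balancing losses and capacity limits enforce the second.

Top-$k$ gating jumps whenever the selected set changes. Soft MoE (Puigcerver et al., 2024) avoids this by mixing tokens, and ReMoE (Wang et al., 2025) by using ReLU gates. Tran Huu et al. (2026) keep the Top-$k$ gate. They show that, for an affine router, the $\epsilon$-neighborhood of ties among $n+1$ experts has volume of order $\epsilon^n$. Their method, SmoothSMoE, activates extra experts only in such neighborhoods, with a budget of half an extra expert on average. Rastegar (2026) uses the mass near ties to compare soft and hard routing.

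These analyses concern a given router. They leave open whether another router could avoid higher-order ties and be continuous with a fixed number of experts per token. Lower bounds over all partitions are known at order one, where $M$ equal Gaussian cells have total boundary at least $c\sqrt{\log M}$ (Schechtman, 2011; Milman and Neeman, 2022). At higher orders, Karasev (2011) and Matdinov (2011) show that junctions must exist when the cells are small, with dimension-dependent constants. We determine how much probability these junctions must carry. Appendix B gives geometric intuition and a fuller comparison with earlier work.

## 2 Problem Formulation

A spare slot lets a router fade one expert in before it fades another out. With $r$ spare slots, it can do this near ties of order at most $r$. Near a tie of higher order, it must exceed its budget, underserve the token, or change abruptly.

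This raises two questions. *Geometric*: how much probability must a balanced router place near ties of each order? *Computational*: given $r$ spare slots and a Lipschitz constant, how many tokens can be served, and when can all of them be served?

**Contributions.**

1. **Universal lower bound.** We bound the failure probability of every router, with explicit constants that do not depend on the dimension (Theorem 4.3). This gives a converse to the volume estimates of Tran Huu et al. for arbitrary balanced routers (Corollary 4.5).
2. **Matching construction.** A new router attains this bound in $M$, $L$ and $k$ simultaneously (Theorems 3.3 and 5.3). For large $M$, SmoothSMoE is within a factor of order $k$ of it (Proposition 5.1).
3. **Hard and average budgets.** The Lipschitz constant needed for continuity is polynomial in $M$ under a hard cap, and $O(k\sqrt{\log M})$ under an average budget (Section 6).

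## 3 Sparse Mixture-of-Experts and Stable Routing

### 3.1 Background on Sparse Mixture-of-Experts

An SMoE combines $M$ experts with gate weights $G_i(x)\propto a_i(x)e^{z_i(x)}$. Here $z(x)\in\mathbb R^M$ is the vector of logits, and the *mask* $a(x)\in[0,1]^M$ selects the experts. We write $z_{[1]}\ge z_{[2]}\ge\cdots$ for the sorted entries of a vector.

In Top-$k$ routing, $a$ is the indicator of the $k$ largest logits. In SmoothSMoE,

$$a_i(x)=\psi\!\left(1+\frac{z_i(x)-z_{[k]}(x)}{\epsilon}\right),\tag{1}$$

where $\psi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We take $\psi$ to be $K$-Lipschitz.

### 3.2 Routers and Their Failure Probability

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. Throughout,

$$k\ge1,\qquad r\ge0,\qquad s=k+r,\qquad n=r+1,\qquad M>s,\qquad L\ge1 .$$

**Definition 3.1 (Router).** A *$(k,r,L)$-router with load $\delta>0$* consists of a Borel set $E\subseteq\mathbb R^D$ of served inputs and a mask $a:E\to[0,1]^M$ with the following properties.

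- *Service:* at least $k$ entries of $a(x)$ equal $1$, for all $x\in E$.
- *Cap:* at most $k+r$ entries of $a(x)$ are nonzero, for all $x\in E$.
- *Stability:* $|a_i(x)-a_i(y)|\le L\|x-y\|$, for all $i$ and all $x,y\in E$.
- *Load:* $\gamma\{x\in E:a_i(x)>0\}\le\delta$, for all $i$.

Its *failure probability* is $p=1-\gamma(E)$. The router is *balanced* if it has load $2s/M$, which corresponds to a capacity factor of two. We write $p^*$ for the infimum of $p$ over balanced routers.

**Remark 3.2.** No parametric form is assumed. The complement of $E$ may contain tokens that overflow the cap, tokens that are dropped, and tokens close to a jump. Normalized gates are also covered. If $G$ takes values in the probability simplex, has $L$-Lipschitz entries and has at most $s$ nonzero entries, then $a_i=\min\{1,sG_i\}$ defines a $(1,s-1,sL)$-router.

Our main result determines $p^*$.

**Theorem 3.3 (Optimal failure probability).** *For every $r\ge0$ there are constants $0<c<C$, depending only on $r$, with the following property. If $D\ge M\ge Ck^2L^r$ and $\rho=\sqrt{\log(M/L^r)}/L$, then*

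$$c\,\min\{1,\rho\}\min\{1,k\rho\}^r\ \le\ p^*\ \le\ C\,\min\{1,\rho\}\min\{1,k\rho\}^r .$$

*The lower bound holds for every $D\ge1$.*

**Remark 3.4.** When $k\rho\le1$, the optimum is of order $k^r\big(\sqrt{\log(M/L^r)}/L\big)^{r+1}$. For fixed $k$ and $r\ge1$, the hypothesis on $M$ is optimal up to a constant: Corollary 6.1 gives $p^*=0$ when $M/L^r$ is small. Tran Huu et al. likewise assume that there are fewer experts than input dimensions.

## 4 Lower Bounds for Arbitrary Routers

We first state the geometric result. It says that small sets of bounded multiplicity cannot cover Gaussian space with a margin, and it measures what is left over. The proofs for this section are in Appendices A.2–A.4.

**Theorem 4.1 (Isoperimetry for covers).** *Let $n\ge1$ and $L,\lambda\ge1$. Let $f_0,\dots,f_m:\mathbb R^D\to\mathbb R$ be $L$-Lipschitz, with $\max_if_i\ge1$ everywhere. Put*

$$U_i=\{f_i>0\},\qquad N(x)=\#\{i\ge1:x\in U_i\}.$$

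*Suppose that $N\le n$ everywhere, that $\gamma(U_i)\le\delta$ for all $i\ge1$, and that $8\delta(20nL)^{n-1}\le e^{-2\lambda^2}$. Then*

$$\int_{U_0}\left(1+\frac{5nL}{\lambda}\right)^{N(x)}d\gamma(x)\ \ge\ 1 .$$

**Remark 4.2.** In particular, $\gamma(U_0)\ge(1+5nL/\lambda)^{-n}$. For $n=1$, this is the familiar fact that separating small Gaussian sets takes a buffer of measure about $\sqrt{\log(1/\delta)}/L$. The theorem shows that the logarithmic gain recurs at each of the $n$ orders.

**Theorem 4.3 (Failure probability of any router).** *Let $\lambda\ge1$, and suppose that $24\,\delta\,(160n^2L)^r\le e^{-2\lambda^2}$. In every dimension, every $(k,r,L)$-router with load $\delta$ satisfies*

$$p\ \ge\ \frac12\left(1+\frac{20n^2L}{\lambda}\right)^{-1}\left(1+\frac{40n^2L}{k\lambda}\right)^{-r}.$$

**Remark 4.4.** The bound transfers to other input laws by composition. Suppose that a law $\nu$ dominates $w$ times the image of $\gamma$ under a $B$-Lipschitz map, and measure load and failure under $\nu$. The theorem then holds with $\delta/w$ and $\max\{1,BL\}$ in place of $\delta$ and $L$, and with its conclusion multiplied by $w$. This covers Gaussian mixtures. It also covers both input models of Tran Huu et al.: the uniform law on a ball, and the diffusion $x_0+\sigma B_t$ at a fixed time.

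Now let $S$ be any Borel map from $\mathbb R^D$ to the $k$-subsets of $\{1,\dots,M\}$. Let $B_\epsilon^{(n)}$ be the set of inputs $x$ such that $S$ uses at least $k+n$ different experts on the open $\epsilon$-ball around $x$.

**Corollary 4.5 (Higher-order near-ties are unavoidable).** *For each $n\ge1$ there are $c_n,\delta_n>0$ with the following property. Suppose that $\gamma\{x:i\in S(x)\}\le\delta\le\min\{\delta_n,k^{-8}\}$ for all $i$. If $\delta^{1/(4n)}\le\epsilon\le1$ and $\rho=\epsilon\sqrt{\log(1/\delta)}$, then*

$$\gamma\big(B^{(n)}_\epsilon\big)\ \ge\ c_n\min\{1,\rho\}\min\{1,k\rho\}^{n-1}.$$

**Remark 4.6.** For an affine Top-$k$ router with rows of norm at most one, every point of $B_\epsilon^{(n)}$ satisfies $z_{[k]}-z_{[k+n]}<2\epsilon$. If the rows are independent, such a point lies in the $\ell_{\infty,\epsilon}$-thickening of the order-$n$ discontinuities defined by Tran Huu et al. In this range of $\epsilon$, no redesign of the router improves on their rate $\epsilon^n$.

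## 5 Routers That Attain the Bound

Write $\beta_m=2+\sqrt{2\log m}$. The proofs for this section are in Appendix A.5. We begin with local smoothing.

**Proposition 5.1 (SmoothSMoE).** *Let $z(x)=Wx$, where $W$ has orthonormal rows, and let $\epsilon=2K/L$. Restrict the mask (1) to the inputs with at most $k+r$ active experts. The result is a balanced $(k,r,L)$-router with $p\le(k\epsilon\beta_M)^{r+1}$.*

**Remark 5.2.** If $M\ge Ck^2L^{2r}$, then $\log(M/L^r)\ge\frac12\log M$. Theorem 3.3 then shows that SmoothSMoE fails with probability at most $C(r,K)\,k\,p^*$. Its mask does not depend on $r$. For fixed $k$, one mask is therefore optimal, up to a constant for each order, at all these orders at once.

**The shifted-grid router.** To remove the factor $k$ and to replace $\log M$ by $\log(M/L^r)$, we route coarsely among $m$ logits and then refine along the $r$ leading gaps. Fix $n\le m\le D$, and put

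$$z=(x_1,\dots,x_m),\qquad\epsilon=4s/L,\qquad\theta=\min\{z_{[n]},\,z_{[1]}-\epsilon\}.$$

Set $u_i=(z_i-\theta)/\epsilon$ if $z_i$ is among the $n$ largest logits, with ties broken by index. Set $u_i=0$ otherwise.

For $j=1,\dots,s$, grid $j$ consists of the open unit cubes of the lattice $\mathbb Z^m+\frac{j-1/2}{s}(1,\dots,1)$. Reserve $\lfloor M/s\rfloor$ experts for each grid. Go through the cubes $Q$ of that grid in any order, give $Q$ the weight $\gamma\{u\in Q\}$, and assign it to the reserved expert with the least weight so far. Define

$$a_i(x)=\max_{Q\text{ assigned to }i}\ \min\{1,\ 2s\operatorname{dist}_\infty(u(x),Q^c)\},$$

where an empty maximum is zero. If $m=n$, serve every input. Otherwise, serve every input except those with

$$z_{[1]}-z_{[n]}<2\epsilon\quad\text{and}\quad z_{[n]}-z_{[n+1]}<2/L.\tag{2}$$

**Theorem 5.3 (Shifted-grid router).** *Suppose that $M\ge2s$ and*

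$$2\,n!\,M\,(8s\beta_m/L)^r\le ms.\tag{3}$$

*Then the construction is a balanced $(k,r,L)$-router with*

$$p\le\frac{2n\beta_m}{L}\left(\frac{8s\beta_m}{L}\right)^r.$$

## 6 Continuity under a Hard Cap

We now ask when every token can be served. The following corollary and Theorem 3.3 are proved in Appendix A.6.

**Corollary 6.1 (Exact continuity).** *Let $r\ge1$ and $M\ge2s$.*

1. *In every dimension, a balanced router with $p=0$ has $L\ge(M/s)^{1/r}/(6\cdot10^4\,n^2)$.*
2. *If $D\ge n$ and $L\ge16n^2s\,(M/s)^{1/r}$, some balanced router serves all of $\mathbb R^D$.*

**Remark 6.2.** Take $\epsilon=1/(3k\beta_M)$ in Proposition 5.1 and sum over $r$. The uncapped SmoothSMoE mask then uses at most $k+\sum_{n\ge1}3^{-n}=k+\frac12$ experts on average. It has equal loads and $L=O(k\sqrt{\log M})$. The hard cap $k+1$, in contrast, forces $L=\Omega(M/k)$.

For fixed $k$, Corollary 6.1 also shows that $\Theta(\log M/\log\log M)$ spare slots are necessary and sufficient to serve all inputs with $L$ polylogarithmic in $M$.

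## 7 Conclusion

We determined the optimal tradeoff between sparsity, load balance and stability for Gaussian inputs, up to constants that depend only on the number of spare slots. The hierarchy of near-ties found in affine Top-$k$ routing is forced by load balancing itself. Occasional overflow is therefore a necessary feature of any balanced smoothing method with a moderate Lipschitz constant.

The analysis has limitations. Our constants are too large to predict failure rates at current model sizes. The dependence on $k$ is not matched in the window $k^{1-r}\lesssim M/L^r\lesssim k^2$. The results concern the selection of experts, and a layer can have a stable output under unstable selection if neighboring experts agree. Finally, some assumption on the inputs is needed, since $M$ well-separated clusters of equal mass can be routed at no cost.

## Impact Statement

This work is theoretical and reports no experiments. It may inform the choice of capacity limits in sparse models.

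## A Appendix

### A.1 Notation and Standard Tools

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\varphi_d$ for the standard Gaussian density on $\mathbb R^d$.

A *chain of codimension $j$* is an integer multiplicity rectifiable $(d-j)$-current $T$ in $\mathbb R^d$ such that $T$ and $\partial T$ have locally finite mass. It is a *cycle* if $\partial T=0$. We write $\|T\|$ for its area measure, counted with multiplicity, and

$$|T|_\gamma=\int\varphi_d\,d\|T\|$$

for its *Gaussian mass*. The chain $[\mathbb R^d]$ has Gaussian mass one.

Besides the area and homotopy formulas, we use the following facts (Simon, 1983, §§11, 26, 27, 30).

- The boundary of a chain is a chain.
- A sequence of chains with locally uniformly bounded masses and boundary masses has a subsequence that converges weakly to a chain. Gaussian mass is lower semicontinuous under this convergence.
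- A chain $T$ has an approximate tangent plane, with multiplicity at least one, at $\|T\|$-almost every point.
- A cycle of codimension zero is an integer multiple of $[\mathbb R^d]$.

Let $\sigma_t^2=1-e^{-2t}$. The Ornstein–Uhlenbeck semigroup $P_t$ has the symmetric kernel

$$p_t(x,y)=\sigma_t^{-d}\exp\!\left(\frac{|y|^2}{2}-\frac{|y-e^{-t}x|^2}{2\sigma_t^2}\right)$$

with respect to $\gamma$, and $\partial_tp_t=\Delta_yp_t-\langle y,\nabla_yp_t\rangle$. Nelson's hypercontractive inequality (1973) states that $\|P_tf\|_{L^2(\gamma)}\le\|f\|_{L^q(\gamma)}$ for $q\ge1+e^{-2t}$.

### A.2 Filling Cycles of Small Gaussian Mass

**Lemma A.1.** *Let $1\le j<d$ and $\lambda>0$. If $Z$ is a cycle of codimension $j$ with $|Z|_\gamma<4^{-j}e^{-3\lambda^2/2}$, then $Z=\partial T$ for some chain $T$ with $|T|_\gamma\le|Z|_\gamma/\lambda$.*

*Proof.* **Step 1 (a penalized minimizer).** Minimize $|Z-\partial T|_\gamma+\lambda|T|_\gamma$ over chains $T$ of codimension $j-1$. A minimizer exists by compactness and lower semicontinuity. Put $Y=Z-\partial T$. Comparison with the zero chain gives

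$$|Y|_\gamma+\lambda|T|_\gamma\le|Z|_\gamma.$$

It therefore suffices to show that $Y\ne0$ implies $|Y|_\gamma\ge4^{-j}e^{-3\lambda^2/2}$.

Let $\mu=\varphi_d\|Y\|$, and let $X$ be a smooth, compactly supported vector field. Write $X^\top$ and $X^\perp$ for its components tangent and normal to $Y$. Pushing $Y$ forward by $\mathrm{id}+\tau X$ changes its Gaussian mass by

$$\tau\int\big(\operatorname{div}_YX-\langle y,X\rangle\big)\,d\mu+O(\tau^2).$$

By the homotopy formula, the new cycle differs from $Y$ by the boundary of a chain of Gaussian mass at most $|\tau|\int|X^\perp|\,d\mu+O(\tau^2)$. Minimality, applied with both signs of $\tau$, gives

$$\left|\int\big(\operatorname{div}_YX-\langle y,X\rangle\big)\,d\mu\right|\le\lambda\int|X^\perp|\,d\mu.\tag{4}$$

**Step 2 (integrability).** Fix $0<\alpha<1$. Let $\chi\ge0$ be a smooth nonincreasing cutoff that equals $1$ near $0$. The field $X=\chi(|y|)e^{(1-\alpha)|y|^2/2}y$ satisfies

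$$\operatorname{div}_YX\le\chi(|y|)\,e^{(1-\alpha)|y|^2/2}\big(d+(1-\alpha)|y|^2\big).$$

Hence (4) gives

$$\int\chi(|y|)\big(\alpha|y|^2-\lambda|y|-d\big)e^{-\alpha|y|^2/2}\,d\|Y\|\le0.$$

The bracket is at least $1$ outside a ball, and $\|Y\|$ is locally finite. Letting $\chi\uparrow1$, we obtain

$$\int e^{-\alpha|y|^2/2}\,d\|Y\|<\infty\qquad\text{for every }\alpha>0.\tag{5}$$

**Step 3 (monotonicity).** Define $u_t(x)=\int p_t(x,y)\,d\mu(y)$. Fix $x$ and $t$, and put $V=\nabla_y\log p_t$. Then $\nabla_yV=-\kappa I$, where $\kappa=e^{-2t}/\sigma_t^2=(\log\sigma_t)'$. For $X=p_tV$ we compute

$$\partial_tp_t=p_t\big(|V|^2-d\kappa-\langle y,V\rangle\big),$$

$$\operatorname{div}_YX-\langle y,X\rangle=p_t\big(|V^\top|^2-(d-j)\kappa-\langle y,V\rangle\big).$$

By (5), we may differentiate under the integral sign, and (4) extends to this $X$ by cutting off. Subtracting the two identities and integrating gives

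$$\partial_tu_t\ \ge\ \int p_t\big(|V^\perp|^2-\lambda|V^\perp|-j\kappa\big)\,d\mu\ \ge\ -\Big(\frac{\lambda^2}4+j\kappa\Big)u_t .$$

Thus $\sigma_t^je^{\lambda^2t/4}u_t(x)$ is nondecreasing in $t$.

At a point $x$ where $Y$ has an approximate tangent plane of multiplicity at least one, substitute $y=x+\sigma_tw$. Since $(1-e^{-t})/\sigma_t\to0$, we obtain $\liminf_{t\to0}\sigma_t^ju_t(x)\ge(2\pi)^{-j/2}$. Monotonicity now yields

$$u_2\ge(2\pi)^{-j/2}e^{-\lambda^2/2}\quad\mu\text{-a.e.},\qquad u_1\le Au_2\quad\text{everywhere},\tag{6}$$

where $A=(1+e^{-2})^{j/2}e^{\lambda^2/4}$.

**Step 4 (hypercontractivity).** Norms are taken with respect to $\gamma$. We have $\|u_1\|_1=|Y|_\gamma$. Minkowski's inequality and (5) give

$$\|u_1\|_2\le\int p_2(y,y)^{1/2}\,d\mu\le\sigma_2^{-d/2}\int e^{|y|^2/4}\,d\mu<\infty.$$

Since $u_2=P_1u_1$, it follows from (6) and the inequalities of Nelson and Hölder that

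$$\|u_1\|_2\le A\|u_1\|_{4/3}\le A\|u_1\|_1^{1/2}\|u_1\|_2^{1/2}.$$

Hence $\|u_1\|_2^2\le A^4|Y|_\gamma^2$. On the other hand, the semigroup property and (6) give

$$\|u_1\|_2^2=\int u_2\,d\mu\ge(2\pi)^{-j/2}e^{-\lambda^2/2}|Y|_\gamma .$$

Since $\sqrt{2\pi}\,(1+e^{-2})^2<4$, a nonzero $Y$ has $|Y|_\gamma\ge4^{-j}e^{-3\lambda^2/2}$. ∎

### A.3 Isoperimetry for Covers

*Proof of Theorem 4.1.* By adding zero functions, we may assume $m\ge n$. Put

$$\Lambda=5L,\qquad\eta=(n\Lambda)^{n-1}\delta,\qquad v=4^{-n}e^{-3\lambda^2/2}.$$

The hypothesis says that $\eta\le\frac12ve^{-\lambda^2/2}$. Since $\lambda\ge1$, it follows that

$$3\eta<v\qquad\text{and}\qquad\lambda\eta\le v.\tag{7}$$

**Step 1 (noise as part of the input).** Mollify to obtain smooth functions $g_i$ with $|g_i-2f_i|\le\frac12$ and $|\nabla g_i|\le2L$. On $\mathbb R^d=\mathbb R^D\times\mathbb R^{m+1}$, define

$$h_i(x,w)=g_i(x)+\Phi(w_i),\qquad 0\le i\le m.$$

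For a nonempty index set $J$, let $\Gamma_J$ be the set where $h_i=\max_lh_l$ for all $i\in J$. Let $U_J=\bigcap_{i\in J}U_i$. We have $\max_lh_l>\frac32$ and $h_i<2f_i+\frac32$ everywhere, so

$$\Gamma_J\subseteq U_J\times\mathbb R^{m+1}.\tag{8}$$

The map $(x,w)\mapsto(x,h)$ is a diffeomorphism onto an open set, and $\Gamma_J$ is the preimage of a polyhedral cone. Thus $\Gamma_J$ is a properly embedded manifold with corners, of codimension $|J|-1$. Its boundary faces are the sets $\Gamma_{J\cup\{l\}}$ with $l\notin J$.

Let $C(i)$ be $\Gamma_{\{i\}}$ with the standard orientation. For an ordered tuple $J$ and $l\notin J$, define $C(J,l)$ recursively as the restriction of $\partial C(J)$ to $\Gamma_{J\cup\{l\}}$. Set $C=0$ on tuples with a repeated index. Then

$$\sum_iC(i)=[\mathbb R^d],\qquad\partial C(J)=\sum_lC(J,l).\tag{9}$$

Restricting the identities $\partial[\mathbb R^d]=0$ and $\partial\partial C(J)=0$ to one face shows that swapping the last two indices changes the sign of $C$. By the recursion, $C$ is alternating in all its indices.

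**Step 2 (mass of each junction).** For $J=(i_0,\dots,i_j)$, we claim that

$$|C(J)|_\gamma\le\Lambda^j\gamma(U_J).\tag{10}$$

The set $\Gamma_J$ lies in the zero set of $F=(h_{i_l}-h_{i_0})_{l=1}^j$. This zero set is a graph, on which $w_{i_1},\dots,w_{i_j}$ are functions of the other coordinates. Its area element is

$$\frac{\sqrt{\det(\nabla F\,\nabla F^{\top})}}{\prod_{l=1}^j\varphi(w_{i_l})}.$$

Each row of $\nabla F$ has norm at most $4L+1\le\Lambda$, so the numerator is at most $\Lambda^j$. The denominator cancels the corresponding factors of $\varphi_d$. Integrating over the other coordinates and using (8) proves (10).

**Step 3 (filling from the highest order down).** For $j=n,n-1,\dots,1$, we construct alternating chains $T(J)$, indexed by tuples of length $j+1$, such that

$$\partial T(J)=Z(J):=C(J)-\sum_lT(J,l),\qquad|T(J)|_\gamma\le|Z(J)|_\gamma/\lambda.\tag{11}$$

We set $T=0$ on longer tuples, where $C$ also vanishes by (8). At each level, we choose $T(J)$ for one ordering of each index set and extend by alternation.

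Once the higher levels are constructed, $Z(J)$ is a cycle. Indeed, (9), (11) and alternation give $\partial Z(J)=\sum_{l,l'}T(J,l,l')=0$. This also applies to $Z(i):=C(i)-\sum_lT(i,l)$.

Let $c_j(i)$, $t_j(i)$ and $\zeta_j(i)$ be the sums of $|C(J)|_\gamma$, $|T(J)|_\gamma$ and $|Z(J)|_\gamma$ over ordered tuples $J$ of length $j+1$ that begin with $i$. On the levels already constructed,

$$\zeta_j(i)\le c_j(i)+t_{j+1}(i),\qquad t_j(i)\le\zeta_j(i)/\lambda.\tag{12}$$

A point of $U_i$ lies in at most $n$ other sets of the cover. Hence (10) gives $c_j(i)\le(n\Lambda)^j\delta$ for $i\ge1$.

*Level $j=n$.* Since $N\le n$, the cycle $Z(J)=C(J)$ vanishes unless $0\in J$. If it vanishes, take $T(J)=0$. Otherwise write $J=(I,0)$. By (9), $Z(J)=\partial C(I)$. By (10) and (7), $|C(I)|_\gamma\le\eta\le v/\lambda$.

If $|Z(J)|_\gamma\ge v$, take $T(J)=C(I)$. If $|Z(J)|_\gamma<v$, take whichever of $C(I)$ and the filling from Lemma A.1 has the smaller mass. In both cases, (11) holds and $|T(J)|_\gamma\le|C(I)|_\gamma$.

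The sets $U_I$, for $n$-subsets $I\subseteq\{1,\dots,m\}$, are pairwise disjoint. Therefore

$$t_n(i)\le n!\,\Lambda^{n-1}\delta\le\eta\qquad(i\ge1).$$

*Levels $j<n$.* Suppose that all higher levels are constructed. By (12), and since $\lambda\ge1$ and $n\Lambda\ge5$,

$$\zeta_j(i)\le\eta+\sum_{l=j}^{n-1}(n\Lambda)^l\delta\le3\eta<v\qquad(i\ge1).\tag{13}$$

If $j\ge1$, every tuple of $j+1$ distinct indices contains some $i\ge1$. So $|Z(J)|_\gamma<v$, and Lemma A.1 supplies $T(J)$. This completes the construction.

**Step 4 (integrality).** Each $Z(i)$ is a cycle of codimension zero, and hence an integer multiple of $[\mathbb R^d]$. For $i\ge1$, (13) with $j=0$ shows that its mass is less than one, so $Z(i)=0$. Alternation and (9) give $\sum_iZ(i)=[\mathbb R^d]$. Therefore $Z(0)=[\mathbb R^d]$.

Iterating (12) with $i=0$, and then using (10), we obtain

$$1=\zeta_0(0)\le\sum_{j=0}^n\frac{c_j(0)}{\lambda^j}\le\int_{U_0}\sum_{j=0}^nj!\binom{N}{j}\Big(\frac\Lambda\lambda\Big)^jd\gamma\le\int_{U_0}\Big(1+\frac{n\Lambda}{\lambda}\Big)^{N}d\gamma.\qquad∎$$

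### A.4 From Routers to Covers

*Proof of Theorem 4.3.* We may assume that $E$ is nonempty. Extend each $a_i$ to an $L$-Lipschitz function $\mathbb R^D\to[0,1]$ by the formula $\min\{1,\inf_{y\in E}(a_i(y)+L\|x-y\|)\}$.

**Step 1 (only the spare slots count).** For each set $S$ of experts with $k\le|S|\le s$, define the $2L$-Lipschitz function

$$g_S=\Big(\min_{i\in S}a_i-\max_{i\notin S}a_i\Big)_+ .$$

At any point, the sets with $g_S>0$ are nested, so there are at most $n$ of them. On $E$ we have $a_{[k]}=1$ and $a_{[s+1]}=0$, so one of the $n$ gaps between these entries is at least $1/n$. Thus every $x\in E$ has a set $S$ of active experts with $g_S(x)\ge1/n$.

**Step 2 (experts enlarged by the extension).** Let $W_i=\bigcup_{S\ni i}\{g_S>0\}$. Every point lies in at most $s$ of these sets, and $\gamma(W_i\cap E)\le\delta$. Define

$$H=\{i:\gamma(W_i\setminus E)>2n\delta\}.$$

Since $s\le nk$, we have $|H|\le sp/(2n\delta)\le kp/(2\delta)$. For $i\notin H$, we have $\gamma(W_i)\le3n\delta$.

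Call $S$ *light* if $|S\cap H|<k/2$. With empty maxima equal to zero, put

$$f_0=\Big(2-2n\max_{S\text{ light}}g_S\Big)_+,\qquad U_0=\{f_0>0\}.$$

By Step 1, every point of $E\cap U_0$ has at least $k/2$ active experts in $H$. Markov's inequality gives $\gamma(E\cap U_0)\le2\delta|H|/k\le p$. Hence $\gamma(U_0)\le2p$.

**Step 3 (merging by a random order).** Order the experts uniformly at random. For light $S$, let $\pi(S)$ be the first element of $S\setminus H$. For $1\le i\le M$, put

$$f_i=2n\max\{g_S:\ S\text{ light},\ \pi(S)=i\}.$$

The functions $f_0,\dots,f_M$ are $4nL$-Lipschitz, and their maximum is at least $1$. Step 1 gives $N\le n$. The set $U_i$ is empty for $i\in H$ and is contained in $W_i$ otherwise. Since $n\le2^r$,

$$8\cdot3n\delta\,(80n^2L)^r\le24\,\delta\,(160n^2L)^r\le e^{-2\lambda^2}.$$

So Theorem 4.1 applies for every order. With $A=20n^2L/\lambda$, it gives

$$\int_{U_0}(1+A)^N\,d\gamma\ge1.\tag{14}$$

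**Step 4 (averaging).** Fix $x$, and let $S_1\subset\dots\subset S_q$ be the light sets with $g_S(x)>0$. If there are none, then $N(x)=0$. Otherwise, list $S_q\setminus H$ so that each $S_l\setminus H$ is an initial segment. The first segment has length greater than $k/2$, and at most $r$ positions follow it.

Call a position a *record* if its expert precedes all earlier entries of the list in the random order. Then $N(x)-1$ is at most the number of records after the first segment. Records of a uniform permutation are independent, and position $l$ is a record with probability $1/l$. Hence

$$\mathbb E\,(1+A)^{N(x)}\le(1+A)(1+2A/k)^r.$$

The set $U_0$ does not depend on the order. Averaging (14) therefore gives $2p\,(1+A)(1+2A/k)^r\ge1$. ∎

*Proof of Corollary 4.5.* Put $r=n-1$, $B=B^{(n)}_\epsilon$, $A_i=\{x:i\in S(x)\}$ and $a_i=(1-\operatorname{dist}(\cdot,A_i)/\epsilon)_+$. Outside $B$, at most $s$ of the $a_i$ are nonzero. So the set

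$$H=\{i:\gamma(\{a_i>0\}\setminus B)>\sqrt\delta\}$$

has at most $s/\sqrt\delta$ elements. Replace $a_i$ by zero for $i\in H$, and serve the complement of $B\cup\bigcup_{i\in H}A_i$. This is a $(k,r,1/\epsilon)$-router with load $\sqrt\delta$, and

$$p\le\gamma(B)+s\sqrt\delta\le\gamma(B)+n\delta^{1/8}\epsilon^n.$$

Here we used $s\le nk\le n\delta^{-1/8}$ and $\delta^{1/4}\le\epsilon^n$.

Since $\sqrt\delta\,\epsilon^{-r}\le\delta^{1/4}$, Theorem 4.3 applies with $\lambda^2=\frac1{16}\log(1/\delta)$ when $\delta_n$ is small. It gives $p\ge2c_n\min\{1,\rho\}\min\{1,k\rho\}^r$ for some $c_n>0$. This lower bound is at least $2c_n\epsilon^n$. Decreasing $\delta_n$ until $n\delta_n^{1/8}\le c_n$ completes the proof. ∎

### A.5 Analysis of the Constructions

We use the Mills ratio bound

$$\varphi(y')\le(1+y_+)\,\bar\Phi(y)\qquad\text{for all }y'\ge y.\tag{15}$$

For $y\ge0$ it is standard. For $y<0$ it follows from $\varphi\le\frac12\le\bar\Phi(y)$.

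**Lemma A.2 (Leading gaps).** *Let $z$ be standard Gaussian in $\mathbb R^m$, and let $1\le q<m$. Then $\mathbb E(1+(z_{[q+1]})_+)^q\le\beta_m^q$, and the gaps $(z_{[l]}-z_{[l+1]})_{l=1}^q$ have joint density at most $q!\,\beta_m^q$.*

*Proof.* Let $y_0=\sqrt{2\log m}\ge1$. For $t\ge0$,

$$\mathbb P(z_{[q+1]}>y_0+t)\le\big(me^{-(y_0+t)^2/2}\big)^{q+1}\le e^{-qt}.$$

So $\mathbb E(z_{[q+1]}-y_0)_+^q\le q!/q^q\le1$. The first claim follows by the triangle inequality in $L^q$.

The top $q+1$ order statistics have density

$$\frac{m!}{(m-q-1)!}\,\Phi(y_{q+1})^{m-q-1}\prod_{l=1}^{q+1}\varphi(y_l).$$

Change variables to the gaps and $y=y_{q+1}$; the Jacobian is one. Apply (15) to $y_1,\dots,y_q$ and integrate over $y$. The density of the gaps is then at most

$$\int\frac{m!}{(m-q-1)!}(1+y_+)^q\,\bar\Phi(y)^q\,\Phi(y)^{m-q-1}\varphi(y)\,dy=q!\,\mathbb E(1+(z_{[q+1]})_+)^q.\qquad∎$$

*Proof of Proposition 5.1.* Each entry of the mask is $2K/\epsilon$-Lipschitz, and the top $k$ entries equal one. By symmetry, each load on the served set is at most $s/M$.

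Failure implies $z_{[k]}-z_{[k+n]}<\epsilon$. Given $z_{[k+n]}=y$, the $s$ larger logits are distributed as the sorted values of independent normals conditioned to exceed $y$. At least $n$ of them must lie below $y+\epsilon$. By (15), each does so with probability at most $\epsilon(1+y_+)$. Since $z_{[k+n]}\le z_{[n+1]}$, Lemma A.2 gives

$$p\le\binom sn(\epsilon\beta_M)^n\le(k\epsilon\beta_M)^n.\qquad∎$$

*Proof of Theorem 5.3.* **Step 1 (cap and service).** The cubes of one grid are disjoint, so at most $s$ experts are active.

The vector $u$ has at most $r$ non-integer coordinates. Indeed, only the $n$ selected coordinates can be nonzero. The smallest of them equals $0$ if $\theta=z_{[n]}$, and the largest equals $1$ otherwise.

Grid $j$ supplies an expert with mask $1$ unless some coordinate of $u$ has fractional part in $(\frac{j-1}s,\frac js)$. These intervals are disjoint and exclude $0$. So at least $s-r=k$ grids supply such an expert.

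**Step 2 (stability).** Masks take values in $[0,1]$, so it suffices to consider served inputs $x,y$ with $\|x-y\|<1/L$. There are two cases.

- If $m=n$, or if $z_{[n]}-z_{[n+1]}\ge2/L$ at $x$, then $x$ and $y$ select the same $n$ logits.
- Otherwise $z_{[1]}-z_{[n]}\ge2\epsilon$ at $x$, and this gap is at least $\epsilon$ at $y$. At both points, $u_i=(z_i-z_{[n]})_+/\epsilon$ for every $i$.

In both cases, $\|u(x)-u(y)\|_\infty\le2\|x-y\|/\epsilon$. Each entry of the mask therefore changes by at most $4s\|x-y\|/\epsilon=L\|x-y\|$.

**Step 3 (load).** Let $Q$ be a cube that meets the range of $u$. Since $\max_iu_i\ge1$, there is an index $i$ for which the $i$-th side of $Q$ lies in $(0,\infty)$. So $u\in Q$ forces $i$ to be selected, an event of probability $n/m$.

On $Q$, each sorted coordinate $u_{[l]}$ ranges over an interval of length at most one. So $u\in Q$ also confines each of the first $r$ gaps of $z$ to an interval of length $2\epsilon$. Ranks and order statistics are independent. Hence Lemma A.2 and (3) give

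$$\gamma\{u\in Q\}\le\frac nm\,r!\,(2\epsilon\beta_m)^r\le\frac{s}{2M}.$$

The weights in one grid sum to at most one. Just before an expert receives a cube, its weight is therefore at most $1/\lfloor M/s\rfloor\le3s/(2M)$. Its final load is at most $2s/M$.

**Step 4 (failure).** If $m=n$, then $p=0$. Otherwise, the region (2) has volume $\frac{(2\epsilon)^r}{r!}\cdot\frac2L$ in the space of the first $n$ gaps. Multiplying by the density bound $n!\,\beta_m^n$ gives the claim. ∎

### A.6 The Optimal Tradeoff

*Proof of Theorem 3.3.* Put $P=M/L^r\ge Ck^2$. Implied constants depend only on $r$, and $C$ is chosen large.

**Lower bound.** For $\delta=2s/M$,

$$24\,\delta\,(160n^2L)^r\lesssim k/P\le P^{-1/2}.$$

For large $C$, Theorem 4.3 therefore applies with $\lambda^2=\frac18\log P$. This gives the lower bound in every dimension.

**Upper bound when $r\ge1$ and $k\rho\le c_0$.** Here $c_0\le1$ is a small constant depending only on $r$. Take $m=\min\{M,\lceil P^{r+2}\rceil\}$. For large $C$, we have $n\le m\le D$ and $M\ge2s$. Also $\beta_m\lesssim\sqrt{\log P}$, so $8s\beta_m/L\lesssim k\rho$.

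If $m=M$, then (3) holds once $c_0$ is small. Otherwise, the left side of (3) equals

$$2\,n!\,(8s\beta_m)^rP\lesssim P^{1+r/2}(\log P)^{r/2},$$

which is at most $m$ for large $C$. In both cases, Theorem 5.3 gives $p^*\lesssim\rho(k\rho)^r$.

**Upper bound when $r=0$ or $k\rho>c_0$.** Since $p^*\le1$, it suffices to show $p^*\lesssim\rho$. We have $\log M\lesssim\log P$. This is trivial for $r=0$, and otherwise it follows from $L<k\sqrt{\log P}/c_0$ and $k\le\sqrt P$.

Form $m=\lfloor M/k\rfloor$ disjoint groups of $k$ experts, and put $z=(x_1,\dots,x_m)$. Serve $x$ when $z_{[1]}-z_{[2]}\ge2/L$, using the group with the largest logit. Served inputs at distance less than $1/L$ receive the same group, and each load is at most $1/m\le2k/M$. Lemma A.2 gives $p\le2\beta_m/L\lesssim\rho$. ∎

*Proof of Corollary 6.1.* If $p=0$, the hypothesis of Theorem 4.3 must fail for $\lambda=1$ and $\delta=2s/M$. Hence $(160n^2L)^r>M/(48e^2s)$. Part 1 follows because $160\cdot48e^2<6\cdot10^4$.

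For part 2, take $m=n$ in Theorem 5.3, so that every input is served. Condition (3) becomes $L\ge8s\beta_n(2\,r!)^{1/r}(M/s)^{1/r}$. It holds because $\beta_n\le2n$ and $2\,r!\le n^r$. ∎

## B Further Theoretical Discussion

### B.1 Geometric Intuition

In a routing partition, cells are bounded by walls, walls by triple junctions, and so on. In Gaussian space, a small piece at any level has a boundary about $\lambda$ times larger than its best filling. Applying this $n$ times suggests that junctions of order $n$ have total mass $\lambda^n$, and that their $1/L$-neighborhood has probability $(\lambda/L)^n$.

The actual walls need not be good fillings. For example, nested shells have no triple junctions at all. Appendix A.3 handles this by replacing each level with efficient fillings and then using integrality. The shifted-grid router exploits the same freedom. It cuts each coarse cell into many shell-like pieces without creating junctions of order $r+1$, which is why the answer contains $\log(M/L^r)$ in place of $\log M$.

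### B.2 Relation to Earlier Work

The case $r=0$ of Theorem 3.3 is essentially classical Gaussian isoperimetry for partitions (Schechtman, 2011). Tanielian et al. (2020) and Wang (2026) apply that case to generative models. The exponent $1/r$ in Corollary 6.1 is the one familiar from waist inequalities (Gromov, 2003) and from their versions for colorings and covers (Karasev, 2011; Matdinov, 2011; Akopyan et al., 2016). Those results produce one large fiber, color class or junction. Theorems 4.1 and 3.3 measure the set that must be given up when no large class is allowed.

Several ideas in the proofs are borrowed.

- The descending filling in Appendix A.3 is Gromov's contraction in the space of cycles (2010), in the form used by Karasev (2011). We add the exceptional set $U_0$, the gain $\lambda$ at each level, and the noise coordinates that control all junctions simultaneously.
- Lemma A.1 is a non-sharp Gaussian relative of Almgren's isoperimetric inequality (1986) and follows his variational approach. Its monotonicity step adapts Huisken's formula (1990). For smooth closed submanifolds, a mass bound of the same kind follows from Brendle (2022).
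- The random merging in Appendix A.4 is min-wise hashing (Broder, 1997).
- Diagonally shifted grids come from Kolmogorov's superposition theorem and its extension by Ostrand (1965).
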